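\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vl}{\mathbf{l}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\vzeta}{\bm{\zeta}}
\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\valpha}{\bm{\alpha}}

\begin{document}
\title{Block-structured Integer Programming: Which Box Constraints Allow Large Coefficients?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which Box Constraints Allow Large Coefficients?}
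\institute{}
\maketitle

\begin{abstract}
We study 4-block $n$-fold integer programs whose blocks have fixed size and whose largest coefficient $\Delta$ is encoded in binary. Chen, Chen and Zhang proved this problem NP-hard and asked which box constraints admit algorithms polynomial in $\log\Delta$. For a general diagonal block, the known algorithms of this kind are exponential in the number of distinct boxes.

We show that arbitrarily many distinct boxes can be handled if they have additive structure. Suppose that the bounds, right-hand sides and objectives of the bricks are integer combinations of a constant number of arbitrarily large vectors, with multipliers of absolute value at most $N$. Then:
\begin{itemize}
\item 4-block $n$-fold IP can be solved in time polynomial in $N$ and the input length, whatever the entries of the four blocks are.
\item For $n$-fold IP this remains true when bricks have binary multiplicities. This extends the bin packing theorem of Goemans and Rothvoss to polynomially many bin sizes. In particular, high-multiplicity scheduling of a constant number of job types on related machines is polynomial when the speeds are integers given in unary.
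\end{itemize}
Conversely, any list of upper bounds without small linear relations can encode subset-sum. For bounds taken from a generalized arithmetic progression, it follows that the additive dimension of the generators determines the complexity up to quasi-polynomial time.
\end{abstract}

\section{Introduction}

An \emph{integer program} (IP) asks to maximize $\vw\cdot\vx$ over the integer vectors $\vx$ with $H\vx=\vb$ and $\vl\le\vx\le\vu$. Write $\Delta$ for the largest absolute value of an entry of $H$. Two classical methods solve special cases in polynomial time. Dynamic programming, as used by Papadimitriou~\cite{Pap}, copes with many variables but needs small numbers. The geometric method of Lenstra~\cite{Len} and Kannan~\cite{Kan} copes with large numbers but needs few variables. This paper combines them for block-structured programs, which may have many variables and large numbers at once.

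\smallskip
\noindent\textbf{Block-structured IP.}
The variables are grouped into \emph{bricks} $\vx^0\in\Z^{t_B}$ and $\vx^1,\dots,\vx^n\in\Z^{t_A}$, and the program reads
\begin{equation}\label{IP}
\begin{aligned}
\max\quad&\textstyle\sum_{i=0}^n\vw^i\cdot\vx^i\\
&\textstyle C\vx^0+\sum_{i=1}^nD_i\vx^i=\vb^0,\\
&B_i\vx^0+A\vx^i=\vb^i,&&1\le i\le n,\\
&\vl^i\le\vx^i\le\vu^i,&&0\le i\le n.
\end{aligned}
\end{equation}
If $B_i=B$ and $D_i=D$ for all $i$, this is \emph{4-block $n$-fold IP}. If also $B=C=0$, it is \emph{$n$-fold IP}. For $i\ge1$ we call $(B_i,\vb^i,\vl^i,\vu^i)$ the \emph{local data} and $(D_i,\vw^i)$ the \emph{linking data} of brick $i$. Bricks with equal data have the same \emph{type}.

\smallskip
\noindent\textbf{Related work on block-structured IP.}
With $\Delta$ and the block dimensions as parameters, $n$-fold IP is fixed-parameter tractable (FPT)~\cite{HOR}. The same was recently shown for 4-block IP by Jansen, Ohnesorge and Wambsganz~\cite{JOW} and by Kouteck\'y, Lassota and Ligthart~\cite{KLL}. A line of work started by Cslovjecsek et al.~\cite{CKLPP} permits large entries in $B$, $C$ and $D$~\cite{ER,Lig,KLL}. All these algorithms need small entries in $A$.

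Chen, Chen and Zhang~\cite{CCZ} investigated large entries in $A$. They gave algorithms for $A=(1,\dots,1)$ and for matrices with a one-dimensional kernel, and proved $n$-fold IP NP-hard for $A=(1,1,\Delta)$. Their reduction stores a subset-sum instance in the upper bounds. They posed the problem of characterizing the box constraints that allow a running time polynomial in $\log\Delta$.

For general $A$, the positive results that we know of restrict the number $\tau$ of types. Eisenbrand and Shmonin~\cite{ES} showed that a sum of integer points of a $d$-dimensional polytope can be rewritten with at most $2^d$ distinct summands. Goemans and Rothvoss~\cite{GR} obtained polynomial algorithms for fixed dimension and fixed $\tau$, even with binary multiplicities. Koana and Kumabe~\cite{KK} improved this to FPT time for bin packing, and Jansen, Ohnesorge and Schumacher~\cite{JOS} extended their method to several types, in time exponential in $\tau$. When $\tau$ is unbounded, even scheduling six job types on related machines is NP-hard, as shown by Kouteck\'y and Zink~\cite{KZ}. In a different direction, Randolph and W\k{e}grzycki~\cite{RW} used additive structure in the set of \emph{columns} of an IP to design algorithms.

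\smallskip
\noindent\textbf{Our contributions.}
We replace the number of types by a measure of additive structure. A family of vectors $(\vy^i)$ is \emph{$(k,N)$-generated} if there are a real matrix $G$ with $k$ columns, the \emph{generators}, and vectors $\vp^i\in\Z^k$ such that
\[
\vy^i=G\vp^i\quad\text{and}\quad\|\vp^i\|_\infty\le N\qquad\text{for all }i.
\]
Thus the family lies in a generalized arithmetic progression of rank $k$. The size of the generators is unrestricted. Reading tuples of matrices as vectors, we call~\eqref{IP} \emph{$(k,h,N)$-generated} if its local data are $(k,N)$-generated and its linking data are $(h,N)$-generated. Let $\varphi$ be the input length, and put
\[
\kappa=(k+h+t_A+t_B)^{O(t_A(t_A+h))}.
\]
Our algorithmic results hold for arbitrary entries in all blocks.
\begin{itemize}
\item A $(k,h,N)$-generated program can be solved in time $(2nN)^{\kappa}\cdot poly(\varphi)$. The generators need not be known (Theorem~\ref{thm:main}).
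\item If there is no brick $\vx^0$ and the progressions are given, it can be solved in time $(N\varphi)^\kappa$ even when the types have binary multiplicities (Theorem~\ref{thm:huge}).
\end{itemize}
A program with $\tau$ types is $(\tau,\tau,1)$-generated, so these results cover a constant number of types. They also cover $n$ distinct boxes in arithmetic progression, and huge boxes whose differences are polynomially bounded. In this sense the hardness in~\cite{CCZ} is weak: it disappears once the \emph{differences} between bricks are written in unary, although everything else stays in binary.

On the negative side, a single upper bound that varies between bricks can encode subset-sum, for \emph{every} choice of values without small linear relations (Theorem~\ref{thm:hard}). For example, bounds in arithmetic progression are easy, while bounds that are powers of two are NP-hard. This gives an answer to the question of~\cite{CCZ} for bounds drawn from a progression of arbitrary rank. The problem is quasi-polynomial if the generators have polylogarithmic additive dimension, and under a standard assumption it is not if the dimension is super-polylogarithmic (Corollary~\ref{cor:char}). An assumption on the objective is unavoidable, since arbitrary objectives are NP-hard even with identical boxes (Theorem~\ref{thm:obj}).

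Both algorithms rest on a structure theorem (Theorem~\ref{thm:structure}). If the data of the bricks lie in a small progression, then so do the bricks of some optimal solution. The rank and the side lengths of this second progression depend neither on $\Delta$ nor on $n$. Dynamic programming then finds its small multipliers, and Kannan's algorithm finds its large generators.

\section{Preliminaries}

\noindent\textbf{Notation.}
Bold letters denote vectors. Inequalities, rounding, the absolute value $|\vy|$ and the positive and negative parts $\vy^+,\vy^-$ are taken entrywise. The parameters $k,h,N$ are positive integers. All data of~\eqref{IP}, including the bounds, are finite integers encoded in binary.

\smallskip
\noindent\textbf{Small integer vectors.}
Consider vectors in $\Z^k$ of $\infty$-norm at most $N$. Cramer's rule gives two facts. If one of them is a combination of linearly independent others, the coefficients are at most $k!N^k$ in absolute value. Also, the real space of linear relations among them has a basis of integer vectors of $\infty$-norm at most $k!N^k$.

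\begin{lemma}\label{lem:int}
A $(k,N)$-generated family of integer vectors is $(k,k!(kN)^k)$-generated with integer generators.
\end{lemma}
\begin{proof}
The lattice generated by the $\vp^i$ has a basis of vectors of $\infty$-norm at most $kN$~\cite[Chapter~V, Lemma~8]{Cas}. These are integer combinations of the $\vp^i$, so $G$ maps them to integer vectors. Take the images as generators and apply Cramer's rule.\qed
\end{proof}

\begin{lemma}\label{lem:scale}
Let $f$ be a real linear form on $\R^k$, and let $\vp^1,\dots,\vp^n\in\Z^k$ have $\infty$-norm at most $N$. The indices can be split into at most $k+1$ sets such that $|f(\vp^i)|\le k\cdot k!N^k\,|f(\vp^{i'})|$ whenever $i$ and $i'$ are in the same set.
\end{lemma}
\begin{proof}
Order the vectors by nondecreasing $|f(\vp^i)|$, and group the indices $i$ by the rank of $\vp^1,\dots,\vp^i$. The group of rank zero contains only zero vectors. Let $j$ be the first index of another group. Each vector of that group is a combination of at most $k$ linearly independent vectors among $\vp^1,\dots,\vp^j$. Its value of $|f|$ therefore lies between $|f(\vp^j)|$ and $k\cdot k!N^k|f(\vp^j)|$.\qed
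\end{proof}

\begin{lemma}\label{lem:round}
Let $\Pi\in\Z^{h\times n}$ have entries of absolute value at most $N$. For every real $\vzeta\in\ker\Pi$ there is an integer $\vzeta'\in\ker\Pi$ with $\|\vzeta-\vzeta'\|_\infty\le(2N+1)^hh!N^h+1$.
\end{lemma}
\begin{proof}
If the columns are distinct, then $n\le(2N+1)^h$. Expand $\vzeta$ in the basis given by Cramer's rule and round the coefficients. The error is at most $(2N+1)^hh!N^h$. In general, first apply this to the sums of $\vzeta$ over the groups of equal columns. Within each group, round every proper prefix sum down, replace the total by its new integer value, and take consecutive differences.\qed
\end{proof}

\noindent\textbf{Circuits.}
Let $A$ be an integer matrix with $t$ columns. A \emph{circuit} is a primitive integer vector of inclusion-minimal support in $\ker A\setminus\{0\}$. There are at most $2^{t+1}$ circuits. Every $\vy\in\ker A$ has a \emph{conformal decomposition} $\vy=\sum_{\vg}\xi_{\vg}\vg$ into circuits, meaning that $\xi_{\vg}\ge0$, $\sum_{\vg}\xi_{\vg}\vg^+=\vy^+$ and $\sum_{\vg}\xi_{\vg}\vg^-=\vy^-$.

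\smallskip
\noindent\textbf{Reduced bases.}
For a rational lattice of rank $d$ and a rational inner product, the LLL algorithm~\cite{LLL} finds in polynomial time a basis $\ve_1,\dots,\ve_d$ with
\begin{equation}\label{eq:lll}
\|\ve_j\|\le2^{(d-1)/2}\|\ve_d^*\|\qquad(1\le j\le d).
\end{equation}
Here $\ve_d^*$ is the component of $\ve_d$ orthogonal to $\ve_1,\dots,\ve_{d-1}$. A basis matrix $E$ of $\ker A\cap\Z^t$ extends to a basis of $\Z^t$, so there is an integer matrix $F$ for which $FE$ is the identity. Both can be computed in polynomial time. We use the following form of Lenstra's alternative~\cite{Len}.

\begin{lemma}\label{lem:flat}
Let $d=\dim\ker A\ge1$, let $\vs\in\Z^t$ be positive, and let $\eta>0$ be rational. In polynomial time one can find either
\begin{itemize}
\item[(a)] a vector $\vc\in\Z^t$ outside the row space of $A$ such that $|\vc\cdot\vy|\le4^t/\eta$ for all $\vy\in\ker A$ with $|\vy|\le\vs$, or
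\item[(b)] a basis $\ve_1,\dots,\ve_d$ of $\ker A\cap\Z^t$ with $|\ve_j|\le\eta\vs$ for all $j$.
\end{itemize}
\end{lemma}
\begin{proof}
Compute a reduced basis $E$ for the norm $\|\vy\|^2=\sum_j(y_j/s_j)^2$. If $\|\ve_d^*\|\le2^{-t}\eta$, then~\eqref{eq:lll} gives~(b). Otherwise let $\vc$ be the last row of $F$. Then $\vc\cdot\ve_d=1$, and every $\vy$ as in~(a) satisfies $|\vc\cdot\vy|\,\|\ve_d^*\|\le\|\vy\|\le\sqrt t$.\qed
\end{proof}

\noindent\textbf{Algorithmic tools.}
An IP with $d$ variables can be solved in $d^{O(d)}$ times a polynomial in its length~\cite{Kan}. An arrangement of $K$ hyperplanes in $\R^d$ has $(2K)^{O(d)}$ faces, that is, realizable sign vectors. They can be listed by inserting one hyperplane at a time and solving linear programs. Finally, suppose that a feasible and bounded IP has $P$ variables and subdeterminants of absolute value at most $\Theta$. Then every optimal solution of its linear relaxation is within $\infty$-distance $P\Theta$ of a feasible integer solution~\cite{CGST}.

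\section{Hardness results}

We call integers $\alpha_1,\dots,\alpha_n$ \emph{$W$-independent} if $\sum_ic_i\alpha_i\ne0$ for every nonzero $\vc\in\Z^n$ with $\|\vc\|_\infty\le W$. In the reduction of~\cite{CCZ}, the upper bounds are chosen to be the numbers of a subset-sum instance. Here we show that they can be prescribed, as long as they are independent.

\begin{theorem}\label{thm:hard}
Suppose we are given a subset-sum instance with numbers $\beta_1,\dots,\beta_n\in\{0,\dots,K-1\}$ and target $\beta$, and any $4^nK$-independent positive integers $\alpha_1,\dots,\alpha_n$. In polynomial time one can construct an $n$-fold IP that is feasible if and only if the instance has a solution. It has $A\in\Z^{4\times9}$ and $D\in\Z^{2\times9}$, and its bricks have identical data except for the upper bounds $u^i_1=\alpha_i$.
\end{theorem}
\begin{proof}
Let $W=4^nK$ and $Q=1+4^n\sum_i\alpha_i$. We first compute an integer $0\le\theta<KQ$ with
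\begin{equation}\label{eq:theta}
\big\lfloor(\theta\alpha_i\bmod KQ)/Q\big\rfloor=\beta_i\qquad(1\le i\le n).
\end{equation}
This is an effective form of Kronecker's approximation theorem, obtained by rounding in a reduced basis as in~\cite{Bab}. Consider the lattice $\Lambda=\Z^n+\Z\,\valpha/(KQ)$. Its dual consists of the $\vc\in\Z^n$ for which $KQ$ divides $\vc\cdot\valpha$. If $\|\vc\|_\infty\le W$, then $|\vc\cdot\valpha|<KQ$. Hence every nonzero dual vector has length greater than $W$.

In a reduced basis of $\Lambda$, the vector $\ve_n^*/\|\ve_n^*\|^2$ belongs to the dual. By~\eqref{eq:lll}, all basis vectors are shorter than $2^{(n-1)/2}/W$. Expand the point $((\beta_i+\frac12)/K)_{i\le n}$ in this basis and round the coefficients to the nearest integers. We reach a point of $\Lambda$ at distance less than $n2^{(n-1)/2}/(2W)<1/(2K)$. Modulo $\Z^n$ it equals $\theta\valpha/(KQ)$ for some $0\le\theta<KQ$, which we find by integer linear algebra. This $\theta$ satisfies~\eqref{eq:theta}.

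The program has the constraints
\begin{align*}
&\textstyle\sum_ix^i_1=\sum_i\alpha_i,\qquad\sum_ix^i_5=\beta,\\
&\theta x^i_1=KQx^i_2+Qx^i_3+x^i_4,\qquad x^i_3=x^i_5+x^i_6,&&1\le i\le n,\\
&x^i_5+x^i_7=Kx^i_9,\qquad x^i_6+x^i_8=K-Kx^i_9,&&1\le i\le n,\\
&\textstyle0\le\vx^i\le(\alpha_i,\ \sum_j\alpha_j,\ K-1,\ Q-1,\ K,K,K,K,\ 1),&&1\le i\le n.
\end{align*}
The first equation forces $x_1^i=\alpha_i$. Division with remainder then determines $x^i_2,x^i_3,x^i_4$ within their bounds, and $x^i_3=\beta_i$ by~\eqref{eq:theta}. Both values of $x_9^i$ extend to a solution of the local constraints, and $x^i_5=\beta_ix^i_9$. So the second equation is the subset-sum condition.\qed
\end{proof}

\noindent\textbf{Remark.}
A positive sequence in which each term is at least $W+1$ times the previous one is $W$-independent. Hence $n$-fold IP of fixed block size is NP-hard even if the bricks differ in a single upper bound, which is always a power of two.

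\smallskip
The objective can take over the role of the bounds. Our proof uses Fibonacci points, which Nguyen and Pak~\cite{NP} also used to prove hardness in fixed dimension.

\begin{theorem}\label{thm:obj}
Optimizing an arbitrary linear objective over an $n$-fold IP is NP-hard even if $A\in\Z^{5\times11}$, $D\in\Z^{2\times11}$, and all bricks have the same local data.
\end{theorem}
\begin{proof}
Let $\vv_0=(0,1)$, $\vv_1=(1,2)$ and $\vv_{j+1}=3\vv_j-\vv_{j-1}$. These vectors are nonnegative, and $\det(\vv_j,\vv_{j+1})=-1$ for all $j$. Hence every integer point in the cone spanned by $\vv_0$ and $\vv_L$ is a nonnegative integer combination of two consecutive vectors. Let $f_j$ be the integral linear form with $f_j(\vv_j)=2$ and $f_j(\vv_{j+1})=3$. By the recurrence, its values on $\vv_j,\vv_{j\pm1},\vv_{j\pm2},\dots$ form the increasing sequence $2,3,7,\dots$. So for $j\le L$, the point $\vv_j$ is the unique minimizer of $f_j$ among the nonzero integer points of the cone.

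Given a subset-sum instance, take the least $\ell$ with $2^\ell>4^nK$. Let $L=n\ell$, and let $\alpha_i$ be the first coordinate of $\vv_{i\ell}$. First coordinates at least double in each step, so the $\alpha_i$ are $4^nK$-independent. Take the program of Theorem~\ref{thm:hard}, write $\vv_L=(a,b)$, and add to every brick
\[
ax^i_{10}-bx^i_1=x^i_{11},\qquad x^i_{10}\ge1,\qquad x^i_{11}\ge0.
\]
Give $x^i_1,x^i_{10},x^i_{11}$ the common upper bound $b^2$, discarding the bound $\alpha_i$. Now $(x^i_1,x^i_{10})$ is a nonzero point of the cone. The objective $-\sum_if_{i\ell}(x^i_1,x^i_{10})$ is at most $-2n$, with equality exactly if $(x^i_1,x^i_{10})=\vv_{i\ell}$ for all $i$. In that case $x_1^i=\alpha_i$. Thus the value $-2n$ is attained if and only if the subset-sum instance has a solution.\qed
\end{proof}

\section{Algorithms for 4-block $n$-fold IP}

We now turn to data that satisfy many small linear relations. We first treat programs whose bricks are listed one by one, and then $n$-fold programs with binary multiplicities.

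\subsection{The case of explicitly listed bricks}

This subsection establishes our main result.

\begin{theorem}\label{thm:main}
Given $k,h,N$ and a $(k,h,N)$-generated program~\eqref{IP}, one can find an optimal solution or report infeasibility in time $(2nN)^\kappa\cdot poly(\varphi)$, where $\kappa=(k+h+t_A+t_B)^{O(t_A(t_A+h))}$.
\end{theorem}

We begin with the structure theorem, stated for nonnegative variables. Fix a matrix $A$ with $t$ columns and weights $\vpi^i\in\Z^h$. Two families $(\vx^i)_{i\in I}$ and $(\vy^i)_{i\in I}$ in $\R^t$ are \emph{equivalent} if
\[
A\vy^i=A\vx^i\quad(i\in I)\qquad\text{and}\qquad\sum_{i\in I}\vy^i(\vpi^i)^\top=\sum_{i\in I}\vx^i(\vpi^i)^\top.
\]

\begin{theorem}\label{thm:structure}
Let $A$ be an integer matrix with $t$ columns, and let $\vx^1,\dots,\vx^n\in\Z^t_{\ge0}$ satisfy $A\vx^i=G\vp^i$ for a real matrix $G$. Suppose that $\vp^i\in\Z^k$ and $\vpi^i\in\Z^h$ have $\infty$-norm at most $N$. Put $m=k+h+t+2$. There are bounds
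\[
r=m^{O(t(t+h))},\qquad R=(2N)^{m^{O(t)}},
\]
an equivalent family $\vy^1,\dots,\vy^n\in\Z^t_{\ge0}$, and a partition of the indices into at most $r$ parts with the following property. For each part that is not a singleton, there is $X\in\R^{t\times m}$ such that all its members satisfy $\vy^i=X\vq^i$ with $\vq^i\in\Z^m$ and $\|\vq^i\|_\infty\le R$.

Moreover, let $G$ be rational, let $U\ge\|\sum_i\vx^i\|_\infty$ be a positive integer, and let $\lambda$ be the encoding length of $(A,G,U,N,h)$. From these data alone, one can compute in time $\lambda^{m^{O(t)}}$ a list that contains all the matrices $X$.
\end{theorem}

We split the bricks into a bounded number of classes, on each of which $\vx^i$ is a linear function of $\vp^i$ up to an error. If the errors are small in some integer direction, that direction provides a new small parameter and the dimension drops. Otherwise the bricks have enough slack to round a piecewise linear fractional solution. Choosing an extremal solution follows~\cite{ES}, and obtaining a list by guessing slacks up to constant factors follows~\cite{GR}.

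\begin{proof}
Append a coordinate $1$ to every $\vp^i$ and every $\vpi^i$, and a zero column to $G$. Affine functions of $\vp^i$ are now linear, and equivalent families have the same sum. In particular, only finitely many nonnegative integer families are equivalent to $(\vx^i)$. Their entries are at most $U$, where for the first assertion we take any valid $U$.

The proof is recursive. A \emph{subproblem} consists of a nonempty index set $I$ and data $A,G,N,\vx^i,\vp^i,\vpi^i$ as in the theorem. Equivalence in a subproblem refers to its own $A$ and $I$. We only ever add rows to $A$, so replacing a family by an equivalent one in a subproblem is also valid in the original problem. Let $d=\dim\ker A$. Each added row will lower $d$ by one and add one coordinate to the $\vp^i$. Thus $\vp^i$ and $\vpi^i$ always have at most $m$ coordinates.

For every set $\sigma$ of linearly independent columns of $A$, compute a rational matrix $Z_\sigma$ with $Z_\sigma A\vy=\vy$ for all $\vy$ supported in $\sigma$. If $d=0$, take $\sigma$ to be the set of all columns. Then $I$ is a single part, and $X$ is $Z_\sigma G$ padded with zero columns. From now on let $d\ge1$, and put
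\begin{gather*}
\Gamma=(3mN)^{2m},\qquad M=1+m2^{t+1},\qquad\varepsilon=\frac1{2M\Gamma^2},\\
\eta=\frac{\varepsilon}{t\Gamma\,2^{tM+t+4}},\qquad N'=\frac{4^t}\eta+mN.
\end{gather*}
The integer $\Gamma$ is at least $(t+1)m\cdot m!N^m$, and at least the bound in Lemma~\ref{lem:round}.

\smallskip
\noindent\textbf{Step 1. Choose an extremal family and split it into classes.}

Replace $(\vx^i)_{i\in I}$ by an equivalent nonnegative integer family that maximizes
\[
\Phi=\prod_{i\in I}\prod_{j=1}^t(1+x^i_j).
\]
The point $\vx^i$ is a convex combination of at most $t+1$ vertices of the polyhedron $\{\vy\ge0:A\vy=A\vx^i\}$, plus a nonnegative vector. A vertex $\vv^i$ of largest weight satisfies $\vv^i\le(t+1)\vx^i$. If $\sigma$ is its support, then $\vv^i=Z_\sigma G\vp^i$.

Group the indices by $\sigma$, and refine each group by applying Lemma~\ref{lem:scale} to each row of $Z_\sigma G$. We obtain at most $2^t(m+1)^t$ \emph{classes}. Every class $I'$ satisfies
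\begin{equation}\label{eq:class}
\vv^{i'}\le\Gamma\vx^{i}\qquad\text{for all }i,i'\in I'.
\end{equation}
The restriction of our family to a class still maximizes $\Phi$ among the families equivalent on that class. We can therefore treat the classes separately. Fix a class $I'$, with support $\sigma$.

\smallskip
\noindent\textbf{Step 2. Measure the distance from the vertices.}

Let $\mathcal C$ be the set of circuits of $A$. For $i\in I'$ fix a conformal decomposition $\vx^i-\vv^i=\sum_{\vg\in\mathcal C}\xi^i_{\vg}\vg$. Since $\vx^i$ and $\vv^i$ are nonnegative,
\begin{equation}\label{eq:conf}
\xi^i_{\vg}\vg^+\le\vx^i\qquad\text{and}\qquad\xi^i_{\vg}\vg^-\le\vv^i.
\end{equation}
Let $V\ne\{0\}$ be the span of $\{\vpi^i:i\in I'\}$. For each circuit $\vg$, let $\mu_{\vg}$ be the largest number such that $\{\vpi^i:i\in I',\ \xi^i_{\vg}\ge\mu_{\vg}\}$ spans $V$. Choose among these indices a set $J_{\vg}$ whose weights form a basis of $V$. By maximality, the weights of
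\[
I_{\vg}=\{i\in I':\xi^i_{\vg}>\mu_{\vg}\}
\]
span a proper subspace of $V$. Define $\vs=\sum_{\vg}\mu_{\vg}|\vg|$ and $I_0=I'\setminus\bigcup_{\vg}I_{\vg}$. Using~\eqref{eq:class}, \eqref{eq:conf} and $J_{\vg}\ne\emptyset$, we get
\begin{align}
|\vx^i-\vv^i|&\le\vs&&\text{for }i\in I_0,\label{eq:near}\\
\mu_{\vg}\vg^-&\le\Gamma\vx^i&&\text{for }i\in I',\label{eq:all}\\
\mu_{\vg}|\vg|&\le\Gamma\vx^i&&\text{for }i\in J_{\vg}.\label{eq:basis}
\end{align}
Let $\hat s_j$ be the least power of two that is at least $\max\{1,s_j\}$. Apply Lemma~\ref{lem:flat} to $\hat\vs$ and $\eta$. Step~3 deals with outcome~(a), and Steps~4 and~5 with outcome~(b).

\smallskip
\noindent\textbf{Step 3. In case (a), lower the dimension.}

By~\eqref{eq:near}, we have $|\vc\cdot\vx^i-\vc^\top Z_\sigma G\vp^i|\le4^t/\eta$ for $i\in I_0$. Put $\vf^\top=\lfloor\vc^\top Z_\sigma G\rfloor$. Then $q_i=\vc\cdot\vx^i-\vf\cdot\vp^i$ is an integer with $|q_i|\le N'$, and
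\[
\begin{pmatrix}A\\\vc^\top\end{pmatrix}\vx^i=\begin{pmatrix}G&0\\\vf^\top&1\end{pmatrix}\begin{pmatrix}\vp^i\\q_i\end{pmatrix}\qquad(i\in I_0).
\]
This is a subproblem with bound $N'$ and kernel dimension $d-1$. Assign each remaining index to one set $I_{\vg}$ containing it. These sets form subproblems with unchanged $A,G,N$, whose weights span a space of dimension less than $\dim V$. We recurse on all nonempty sets.

\smallskip
\noindent\textbf{Step 4. In case (b), show that every brick has slack.}

Let $E=(\ve_1,\dots,\ve_d)$ be the basis. Its vectors are integral and $\eta<1$, so they vanish in every coordinate with $\hat s_j=1$. In the other coordinates $\hat s_j\le2s_j$. Hence the integer vector $\va=\Gamma\sum_{l=1}^d|\ve_l|$ satisfies $\va\le2t\Gamma\eta\vs$. The choice of $\eta$ gives
\begin{equation}\label{eq:margin}
(2^{tM}+1)\va\le2^{-t-2}\varepsilon\vs.
\end{equation}

We shall use the following rounding rule twice. Let $J\subseteq I'$, and let $(\vz^i)_{i\in J}$ be a real family equivalent to $(\vx^i)_{i\in J}$. Write $\vz^i=\vx^i+E\vzeta^i$. As $E$ has independent columns, $\sum_{i\in J}\vzeta^i(\vpi^i)^\top=0$. Apply Lemma~\ref{lem:round} to each of the $d$ coordinates of the $\vzeta^i$, with the weights as the columns of $\Pi$. This yields an equivalent \emph{integer} family $(\vy^i)_{i\in J}$ with
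\begin{equation}\label{eq:round}
\vy^i-\vz^i\in E[-\Gamma,\Gamma]^d,\qquad\text{and hence}\qquad|\vy^i-\vz^i|\le\va.
\end{equation}

We claim that $\vx^i\ge\va$ for all $i\in I'$. Suppose that $x^{i_0}_{j_0}<a_{j_0}$. Let $J$ consist of $i_0$ and all the sets $J_{\vg}$, so that $|J|\le M$. For each circuit $\vg$, set $\delta^i_{\vg}=\varepsilon\mu_{\vg}$ for $i\in J\setminus J_{\vg}$, and define $\delta^i_{\vg}$ for $i\in J_{\vg}$ by the equation $\sum_{i\in J}\delta^i_{\vg}\vpi^i=0$. By Cramer's rule, $|\delta^i_{\vg}|\le M\Gamma\varepsilon\mu_{\vg}=\mu_{\vg}/(2\Gamma)$. We have
\[
\vx^i+\delta^i_{\vg}\vg\ge\varepsilon\mu_{\vg}|\vg|\qquad\text{for all }i\in J.
\]
Indeed, for $i\in J_{\vg}$ the left side is at least $\mu_{\vg}|\vg|/(2\Gamma)$ by~\eqref{eq:basis}. For the other $i$ it is at least $\varepsilon\mu_{\vg}\vg^++(1/\Gamma-\varepsilon)\mu_{\vg}\vg^-$ by~\eqref{eq:all}. Averaging over the circuits, we obtain a real family equivalent to $(\vx^i)_{i\in J}$, namely
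\[
\vz^i=\frac12\vx^i+\frac1{2|\mathcal C|}\sum_{\vg\in\mathcal C}(\vx^i+\delta^i_{\vg}\vg)\ \ge\ \frac12\vx^i+2^{-t-2}\varepsilon\vs.
\]
By~\eqref{eq:margin} and~\eqref{eq:round}, its rounding satisfies $\vy^i\ge\frac12\vx^i+2^{tM}\va$ for $i\in J$. Substitute these vectors for the $\vx^i$. Since $1+x^{i_0}_{j_0}\le a_{j_0}$, the factor of $\Phi$ with index $(i_0,j_0)$ is multiplied by more than $2^{tM}$. Fewer than $tM$ other factors change, and each keeps at least half of its value. So $\Phi$ increases. This contradiction proves the claim.

\smallskip
\noindent\textbf{Step 5. In case (b), round a vertex.}

Consider the real families $(\vz^i)_{i\in I'}$ that are equivalent to $(\vx^i)_{i\in I'}$ and satisfy $\vz^i\ge\va$ for all $i$. They form a polytope, which is nonempty by Step~4. Let $(\vz^i)$ be a vertex, and let $(\vy^i)$ be its rounding. By~\eqref{eq:round}, all $\vy^i$ are nonnegative.

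Call $i$ exceptional if some nonzero $\mathbf d^i\in\ker A$ is supported within the support of $\vz^i-\va$. A linear dependence among the matrices $\mathbf d^i(\vpi^i)^\top$ of exceptional indices would let us move the vertex in two opposite directions. So at most $tm$ indices are exceptional. They become singleton parts.

Group the other indices by the support $\sigma'$ of $\vz^i-\va$. The columns in $\sigma'$ are independent, so on each group
\[
\vz^i=\va+Z_{\sigma'}(G\vp^i-A\va)=Y\vp^i
\]
for a matrix $Y$ that does not depend on $i$. Let $F$ be an integer left inverse of $E$. By~\eqref{eq:round}, the integer vectors $\vq^i=F\vy^i-\lfloor FY\rfloor\vp^i$ have $\infty$-norm at most $\Gamma+mN\le N'$. Append the rows of $F$ to $A$ and append $\vq^i$ to $\vp^i$, as in Step~3. Each group becomes a subproblem with $d=0$, and hence a single part.

\smallskip
\noindent\textbf{Step 6. Count the parts and compute the list.}

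A subproblem produces $m^{O(t)}$ subproblems and singletons. The sum of $d$ and the dimension of the span of the weights decreases in each recursive call. So the depth is at most $t+h+1$, which gives the bound on $r$. Along any branch, $(A,G,N)$ changes at most $t$ times. Since $\log N'\le m^{O(t)}+O(m)\log N$, the final bound is $R=(2N)^{m^{O(t)}}$.

Whenever $(A,G,N)$ changes, its new value is computed from the old one and from $\sigma$, $\hat\vs$ and possibly $\sigma'$. The time for this is polynomial in their encoding length and in $m^{O(t)}$. By~\eqref{eq:conf}, the entries of $\vs$ are at most $2^{t+1}(t+1)U$. Hence there are at most $4^t(\log_2U+O(t))^t$ choices of $(\sigma,\hat\vs,\sigma')$. Trying all sequences of at most $t$ choices lists every possible $X$ in time $\lambda^{m^{O(t)}}$.\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
\mbox{}

\smallskip
\noindent\textbf{Step 1. Pass to a solution in a progression.}

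Suppose that~\eqref{IP} is feasible, and fix an optimal solution. Let $\vp^i$ and $\vpi^i$ be the multipliers of the local and the linking data. The vectors $\bar\vx^i=(\vx^i-\vl^i,\vu^i-\vx^i)\in\Z^{2t_A}_{\ge0}$ satisfy
\begin{equation}\label{eq:std}
\begin{pmatrix}A&0\\\mathrm{Id}&\mathrm{Id}\end{pmatrix}\bar\vx^i=\begin{pmatrix}\vb^i-B_i\vx^0-A\vl^i\\\vu^i-\vl^i\end{pmatrix}.
\end{equation}
For our fixed $\vx^0$, the right side is a linear function of $\vp^i$, so Theorem~\ref{thm:structure} applies with $t=2t_A$. Both $\sum_iD_i\vx^i$ and $\sum_{i\ge1}\vw^i\cdot\vx^i$ are linear functions of $\sum_i\vx^i(\vpi^i)^\top$. An equivalent nonnegative integer family therefore gives another optimal solution.

After adding back $\vl^i$, the bricks of each part are $(m+k,R)$-generated. Apply Lemma~\ref{lem:int} to every part and put all generators side by side. We conclude that some optimal solution has the form
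\begin{equation}\label{eq:ansatz}
\vx^i=X\vq^i\quad(1\le i\le n),\qquad X\in\Z^{t_A\times r'},\quad\vq^i\in\mathcal Q=\{-R',\dots,R'\}^{r'},
\end{equation}
where $r'=r(m+k)$ and $R'=(mR)^{O(m)}$.

\smallskip
\noindent\textbf{Step 2. Guess the admissible multipliers.}

Regard $(\vx^0,X)$ as an unknown point in dimension $e=t_B+t_Ar'$. For each $i$ and each $\vq\in\mathcal Q$, the conditions
\begin{equation}\label{eq:adm}
B_i\vx^0+AX\vq=\vb^i,\qquad\vl^i\le X\vq\le\vu^i
\end{equation}
are linear in this point. After removing redundant equations, they define $O(t_A+t_B)$ hyperplanes. Enumerate the faces of the arrangement of all these hyperplanes. On each face, the set $\Omega_i$ of those $\vq\in\mathcal Q$ that satisfy~\eqref{eq:adm} is constant for every $i$.

\smallskip
\noindent\textbf{Step 3. Find the multipliers by dynamic programming.}

Fix a face. A choice of $\vq^i\in\Omega_i$ for $1\le i\le j$ defines the linear map
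\[
X\longmapsto\Big(\sum_{i=1}^jD_iX\vq^i,\ \sum_{i=1}^j\vw^i\cdot X\vq^i\Big).
\]
Its coefficients can be computed from the input. The map depends only on $\sum_{i\le j}\vq^i(\vpi^i)^\top$, so at most $(2nNR'+1)^{r'h}$ maps arise for each $j$. Compute them for $j=1,\dots,n$ in turn, keeping one choice of multipliers as a witness for each map.

\smallskip
\noindent\textbf{Step 4. Find the generators.}

For every face and every witness at stage $n$, substitute $\vx^i=X\vq^i$ into~\eqref{IP}. Solve the resulting IP in the $e$ variables $(\vx^0,X)$ by Kannan's algorithm, and return the best solution found. Every solution found is feasible for~\eqref{IP}.

Conversely, take an optimal solution of the form~\eqref{eq:ansatz} and the face containing its point $(\vx^0,X)$. Some witness for that face defines the same linear map as the multipliers of this solution. The witness lies in $\Omega_1\times\dots\times\Omega_n$, so $(\vx^0,X)$ is feasible for its IP and attains the optimal value.

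The total time is $(2nNR')^{poly(e,h)}\cdot poly(\varphi)=(2nN)^\kappa\cdot poly(\varphi)$.\qed

\medskip
\noindent\textbf{Remark.}
Neither $\vp^i$ nor $\vpi^i$ is used by the algorithm. Three features of the theorem are necessary. The dependence on $N$ cannot be polynomial in $\log N$ unless $\mathrm P=\mathrm{NP}$, because the programs of Theorem~\ref{thm:hard} are $(2,1,\max_i\alpha_i)$-generated. The exponent must grow with $t_A$ unless $\mathrm{FPT}=\mathrm W[1]$, because the W[1]-hard scheduling instances of~\cite{KZ} are $n$-fold programs whose bricks differ in one polynomially bounded right-hand side. Finally, $A$ cannot vary like the other data, since two-stage stochastic IP with varying diagonal blocks of fixed size is strongly NP-hard~\cite{CKLPP}.

\smallskip
We can now address the question of~\cite{CCZ}. The \emph{additive dimension} $\dim S$ of a finite set $S\subset\Z$ is the largest size of a $1$-independent subset. Let $S_1,S_2,\dots$ be nonempty sets of positive integers, with $S_\nu$ computable in time $poly(\nu)$, and consider the progressions
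\[
P_\nu=\Big\{\sum_{s\in S_\nu}c_ss:\ c_s\in\{0,\dots,\nu\}\Big\}.
\]
Fix $t\ge9$. An instance of $\mathrm{IP}(S)$ consists of $\nu$ in unary and a 4-block $n$-fold IP with block dimensions at most $t$ and $\vw^1=\dots=\vw^n$. Each coordinate of $(\vb^i,\vl^i,\vu^i)$ must either be the same for all $i\ge1$ or lie in $P_\nu$ for all $i\ge1$. The four blocks are arbitrary.

\begin{corollary}\label{cor:char}
For every such sequence of sets:
\begin{itemize}
\item[(i)] $\mathrm{IP}(S)$ is solvable in polynomial time if $\dim S_\nu=O(1)$, and in quasi-polynomial time if $\dim S_\nu\le(\log\nu)^{O(1)}$.
\item[(ii)] If $\dim S_\nu\ge(\log\nu)^{\omega(1)}$, it has no quasi-polynomial algorithm, unless every problem in NP can be solved on inputs of length $\lambda$ in randomized time $2^{O(\lambda^\delta)}$ for every $\delta>0$.
\item[(iii)] If $\dim S_\nu\ge\nu^{\Omega(1)}$, it is NP-hard under randomized reductions.
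\end{itemize}
\end{corollary}
\begin{proof}
Every element of $S_\nu$ is a $\{0,\pm1\}$-combination of a maximal $1$-independent subset. So the programs are $(1+3t\dim S_\nu,\,1,\,\nu|S_\nu|)$-generated. For fixed $t$ and $h=1$, the exponent $\kappa$ is polynomial in $k$, and (i) follows from Theorem~\ref{thm:main}.

Now take a subset-sum instance of length $\lambda$, so that $n\le\lambda$ and $W=4^nK\le2^{3\lambda}$. Suppose that $\dim S_\nu\ge7\lambda^2$. Let $\alpha_1,\dots,\alpha_n\in P_\nu$ be the sums of $n$ independent uniformly random subsets of $S_\nu$. Conditioning on the choices outside a largest $1$-independent subset shows that $\alpha_i$ takes each value with probability at most $2^{-\dim S_\nu}$. Hence the $\alpha_i$ fail to be $W$-independent with probability at most $(2W+1)^n2^{-7\lambda^2}\le1/4$. If they are independent, they are positive, and Theorem~\ref{thm:hard} gives an equivalent instance of $\mathrm{IP}(S)$ in time $poly(\nu,\lambda)$.

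In case~(iii) we can take $\nu=poly(\lambda)$. In case~(ii) we can take $\nu=\lceil2^{\lambda^\delta}\rceil$ for any fixed $\delta>0$ and all large $\lambda$. A quasi-polynomial algorithm would then solve subset-sum in randomized time $2^{\lambda^{O(\delta)}}$.\qed
\end{proof}

\subsection{The case of binary multiplicities}

Here there is no brick $\vx^0$. The input lists $\tau$ types together with the number $n_i$ of bricks of type $i$, written in binary. A solution is likewise a list of bricks with multiplicities. This is where we use the list in Theorem~\ref{thm:structure} and the fact that $r$ and $R$ do not depend on $n$.

\begin{theorem}\label{thm:huge}
Suppose that such a program is $(k,h,N)$-generated, with integer generators and multipliers given in the input. Then it can be solved in time $(N\varphi)^\kappa$, where $\kappa=(k+h+t_A)^{O(t_A(t_A+h))}$.
\end{theorem}
\begin{proof}
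We work in the form~\eqref{eq:std}, with $t=2t_A$. Now $G$ is known, and we can take $U=1+\sum_in_i\|\vu^i-\vl^i\|_\infty$.

\smallskip
\noindent\textbf{Step 1. Guess the generators.}

Apply Theorem~\ref{thm:structure} to an optimal solution. Guess the at most $r$ matrices from the list and put them side by side as a rational $t\times rm$ matrix $X$. Guess also the types of the at most $r$ singleton bricks. Keep these bricks as integer variables and decrease the $n_i$ accordingly. Types with $n_i=0$ are dropped.

For each type $i$, let $\Omega_i$ be the set of matrices $\vq(\vpi^i)^\top$ such that $\vq\in\{-R,\dots,R\}^{rm}$ and $X\vq$ is a nonnegative integer solution of~\eqref{eq:std}. Store one such $\vq$ with each element, and discard the guess if some $\Omega_i$ is empty. We view $\Omega_i$ as a subset of $\Z^e$, where $e=rmh$. The contribution of the remaining bricks to the linking constraints and to the objective is a known affine function of
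\begin{equation}\label{eq:sum}
T=\sum_i\sum_{\omega\in\Omega_i}z_{i\omega}\,\omega,\qquad\text{where}\quad\sum_{\omega\in\Omega_i}z_{i\omega}=n_i,\quad z_{i\omega}\in\Z_{\ge0}.
\end{equation}
For fixed $T$, this system has $P=\sum_i|\Omega_i|$ variables. Its subdeterminants are at most $\Theta=e!(2RN)^e$ in absolute value. To see this, for each type row of a square submatrix, subtract one column of that type from the others of that type and expand along the row.

\smallskip
\noindent\textbf{Step 2. Guess where almost all bricks lie.}

Assign to the pairs $(i,\omega)$ distinct powers $\gamma_{i\omega}$ of $(e+1)\Theta+1$. For $\vpsi\in\R^e$, let $\Omega_i(\vpsi)$ be the set of maximizers of $\gamma_{i\omega}-\vpsi\cdot\omega$ over $\Omega_i$. We claim that
\begin{equation}\label{eq:ties}
\sum_i\big(|\Omega_i(\vpsi)|-1\big)\le e.
\end{equation}
Otherwise, fix $\omega_i\in\Omega_i(\vpsi)$ for each $i$. There are $e+1$ distinct pairs $(i,\omega)$ with $\omega\ne\omega_i$ and $\vpsi\cdot(\omega-\omega_i)=\gamma_{i\omega}-\gamma_{i\omega_i}$. The vectors $\omega-\omega_i$ satisfy a nontrivial integer relation with coefficients bounded by $\Theta$. It induces a nontrivial relation among the $\gamma_{i\omega}$ with coefficients bounded by $(e+1)\Theta$, which is impossible.

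The tuple $(\Omega_i(\vpsi))_i$ is constant on each face of an arrangement of at most $P^2$ hyperplanes in $\R^e$. So we can enumerate all such tuples.

Let $T$ come from the optimal solution, and maximize $\sum\gamma_{i\omega}z_{i\omega}$ over the linear relaxation of~\eqref{eq:sum}. By complementary slackness, a maximizer is supported on the sets $\Omega_i(\vpsi)$ for some $\vpsi$. By the proximity theorem of~\cite{CGST}, there is an integer solution with the same $T$ in which $z_{i\omega}\le P\Theta$ whenever $\omega\notin\Omega_i(\vpsi)$. In this solution at most $P^2\Theta$ bricks lie outside these sets.

\smallskip
\noindent\textbf{Step 3. Solve an IP with few variables.}

Set aside $\min\{n_i,P^2\Theta\}$ bricks of each type $i$, and let them range over all of $\Omega_i$. Their total has at most $(2\tau P^2\Theta RN+1)^e$ possible values. List these values with witnesses by dynamic programming, and guess the right one.

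Restrict the other bricks of type $i$ to $\Omega_i(\vpsi)$. If this set has one element, they are determined. By~\eqref{eq:ties}, at most $2e$ multiplicities remain unknown. Together with the singleton bricks, the original constraints and objective now form an IP in at most $2e+rt$ variables, which we solve by Kannan's algorithm.

Every solution of such an IP yields a feasible solution of the original program, and the correct guesses yield an optimal one. Step~1 has $(N\varphi)^{rm^{O(t)}}$ guesses, and Steps~2 and~3 have $(2\tau RN)^{poly(e)}$. This gives the stated time.\qed
\end{proof}

With a single type, Theorem~\ref{thm:huge} recovers the polynomiality of bin packing with a constant number of item sizes~\cite{GR}. For related machines and a constant number of job types, Kouteck\'y and Zink~\cite{KZ} showed that the problem is NP-hard, but polynomial if either the job sizes or the job multiplicities are unary. We obtain the corresponding statement for the speeds.

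\begin{corollary}
Fix the number of job types. Makespan minimization on uniformly related machines with speeds in $\{1,\dots,N\}$ can be solved in time polynomial in $N$ and the input length, even if job sizes, job multiplicities and machine multiplicities are all encoded in binary.
\end{corollary}
\begin{proof}
To test a makespan $T$, use one brick per machine, consisting of its job counts and a slack variable. The block $A$ consists of the job sizes followed by $1$, and all bricks can share one box. A machine of speed $s$ has the right-hand side $\lfloor sT\rfloor=s\lfloor T\rfloor+c$ for an integer $0\le c<s$. So the program is $(3,1,N)$-generated, and Theorem~\ref{thm:huge} applies. The optimal makespan is an integer divided by one of the speeds, so one binary search per speed finds it.\qed
\end{proof}

The same proof handles the per-machine cardinality constraints of~\cite{CCZ} whenever they lie in a given progression of constant rank and polynomial side length.

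\section{Conclusion}

Large coefficients and many distinct boxes are compatible with polynomial time, provided that the data of the bricks lie in a progression of bounded rank and polynomial size. Bounds without small linear relations make the problem hard. Our characterization has two limits. It concerns sets of allowed bounds that are full progressions, since the hardness proof draws random sums; for an arbitrary set, Theorems~\ref{thm:hard} and~\ref{thm:main} need not meet. It also leaves open where polynomial time ends within the quasi-polynomial range. A further question is whether the factor $(2nN)^\kappa$ in Theorem~\ref{thm:main} can be replaced by one that depends only on $N$, $k$, $h$ and the block dimensions.

\end{document}
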